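# Asymptotic optimality of the linear bounding algorithm for locating the nearest extremum

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Tseng and Śmietański approaches the nearest root of $f(x)=c$ by means of left linear lower bounding functions. Let $f'$ be bounded, with modulus of continuity $O(\omega)$, where $\omega$ is slowly varying. With sharp bounds, the algorithm locates a simple root to accuracy $\varepsilon$ in at most $(1+o(1))N_\omega(\varepsilon)$ steps, where
$$N_\omega(\varepsilon)=\int_\varepsilon^1\frac{dr}{r\ln(1/\omega(r))}.$$
We prove a matching lower bound, including the constant, for all methods that use only values and sharp left bounds and never pass the nearest root of such a function. Memory and randomization are allowed, and the root may be supplied as an unverified hint. For each method, one function attains the bound on a set of levels $c$ of relative measure arbitrarily close to one. Hence the superlinear convergence of these methods can be arbitrarily slow at most levels.

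**MSC:** 65K05, 65H05, 65Y20

**Keywords:** univariate optimization • nearest root • linear bounding function • lower complexity bound

## 1. Introduction

This paper asks how much the linear bounding algorithm for the nearest extremum can be accelerated. The algorithm, called UOA, is due to Tseng [9] and was extended to semismooth functions by Śmietański [8]. It finds the first root of $f(x)=c$ to the right of a starting point. For $f=-g'$ this is the nearest stationary point of $g(x)+cx$. Each step uses a line that lies below $f$ on an interval and touches $f$ at its left end, so the root is never passed. Superlinear convergence is asserted in [8], but a rate is given only under $p$-order semismoothness and an accuracy condition on the slopes.

Lower bounds for root finding usually measure the difficulty of locating the root. This is so for the order barriers of Brent, Winograd and Wolfe [1] and the asymptotic bounds of Sikorski and Trojan [7]. Recently Wang, Chen and Xia [10] obtained the minimax error $\exp(-n\ln n+O(n))$ after $n$ first-order queries for concave functions with slopes between two negative constants. These results do not cover bounding functions, which carry nonlinear and nonlocal information. They also concern a worst equation, while typical equations can be much easier (see Novak, Ritter and Woźniakowski [5]).

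We show that, for every slowly varying modulus of continuity of $f'$, UOA is asymptotically optimal among the methods that use sharp left bounds and never pass the nearest root. The lower bound holds at most levels of a single, nearly linear function. Its roots are easy to locate; the cost lies in finding bounds which prove that no root was skipped. As in Yao [11], the hard function is random. As in Nemirovsky and Yudin [4], it reveals its structure only gradually. The last section examines the restrictions in the theorems.

## 2. Preliminaries

Throughout, $f:\mathbb R\to\mathbb R$ is Lipschitz, $f(0)>c$, and $x^*$ is the least positive root of $f(x)=c$, assumed to exist. We write $f[a,b]=(f(b)-f(a))/(b-a)$.

**Definition 2.1.** A *slowly varying modulus* is a continuous nondecreasing function $\omega:(0,1]\to(0,1)$ such that $\omega(r)\to0$ and $\omega(r/2)/\omega(r)\to1$ as $r\downarrow0$. The class $\mathcal F_\omega$ consists of the $C^1$ functions with $|f'|\le6$ and
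$$|f'(x)-f'(y)|\le C\omega(|x-y|)\quad\text{for }0<|x-y|\le1,$$
where $C$ may depend on $f$.

Fix such a modulus and put
$$\lambda(u)=\ln\frac1{\omega(e^{-u})},\qquad \Phi(u)=\int_0^u\frac{dv}{\lambda(v)},\qquad \beta(u)=\sup_{v\ge u}\,(\lambda(v+1)-\lambda(v)).$$
Then $N_\omega(\varepsilon)=\Phi(\ln(1/\varepsilon))$, $\lambda\uparrow\infty$, $\beta\downarrow0$, and
$$\lambda(u+d)-\lambda(u)\le\beta(u)(d+1)\quad\text{for }d\ge0.\tag{1}$$
In particular $\Phi(u)\to\infty$ and $r=O(\omega(r))$.

**Definition 2.2 (cf. [2, 8]).** A *left linear lower bounding function* (left LLBF) on $[a,b]$ is an affine function $l$ with $l\le f$ on $[a,b]$ and $l(a)=f(a)$. A *right LLBF* has $l(b)=f(b)$ instead. The pointwise largest one of either kind is called *sharp*.

The sharp left LLBF has slope $\gamma(a,b)=\inf_{a<t\le b}f[a,t]$. All these slopes for a given *anchor* $a$ are recorded by the function
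$$\psi_a(a)=f(a),\qquad \psi_a(x)=f(a)+\gamma(a,x)(x-a)\quad(x>a).$$
Clearly $\psi_a\le f$. We say that $a$ *reaches* $x$ if $x\ge a$ and $\psi_a(x)>c$.

**Definition 2.3.** A *left method* receives $c$, a random seed, and some positive root of $f(x)=c$, not necessarily the nearest one. In each *call* it chooses any anchor $a\in\mathbb R$ and obtains the whole function $\psi_a$. After $n$ calls it outputs a point $x_n$. Anchors and outputs are Borel functions of all the data received so far.

The method is *safe* if $x_n\le x^*$ for every $n$, every seed, every $f\in\mathcal F_\omega$ and every input. We put $n(\varepsilon)=\min\{n:x^*-x_n\le\varepsilon\}$, with $\min\emptyset=\infty$.

Thus one call supplies $f(a)$ and the sharp bounds for all trust region sizes. The method may depend on $\omega$, but it does not know $C$. Some rule for the slopes has to be fixed, since the digits of an arbitrary valid slope could encode all of $f$.

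**Lemma 2.1.** *Let a safe left method run on $f\in\mathcal F_\omega$ with $|f'+1|\le1/40$. For every $t\in(0,x_n)$, one of the first $n$ anchors $a$ reaches a point $x$ such that*
$$x^*-x<2(x^*-t)\quad\text{and}\quad x^*-t<2(x^*-a).\tag{2}$$

*Proof.* Let $d=(x^*-t)/2$ and $I=(t-d,t+d)$. It suffices to show that some point of $I$ is reached. Suppose not, and define
$$\tilde f(x)=c+(f(x)-c)\sin^2\frac{\pi(x-t)}{2d}\ \text{ on }I,\qquad \tilde f=f\ \text{ elsewhere}.$$
Then $|\tilde f'|\le\frac{41}{40}(1+\frac{3\pi}2)<6$, and $\tilde f\in\mathcal F_\omega$. Also $\tilde f(0)>c$ and $\tilde f(x^*)=c$, so the input is valid for $\tilde f$.

For each of the $n$ anchors we have $\psi_a\le\tilde f\le f$ on $[a,\infty)$. Hence $\tilde f(a)=f(a)$ and
$$\gamma(a,b)\le\gamma(a,x)\le\tilde f[a,x]\le f[a,x]\quad\text{for }a<x\le b.$$
So $\tilde f$ gives the same answers, and the method outputs the same $x_n$. But $\tilde f(t)=c$ and $t<x_n$, contrary to safety. □

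## 3. A function with hidden linear bounds

We perturb $-x$ by narrow downward needles of many depths, placed at random. A slope is accurate only if its anchor lies in a deep needle, and each call advances only a few depths on average. A sawtooth prevents the reuse of distant anchors.

Let $u_1=0$ and $\lambda_k=\lambda(u_k)$, and choose $u_{k+1}$ so that
$$\lambda_{k+1}=\left(1+\max\{k^{-1/2},\beta(u_k)^{1/2}\}\right)\lambda_k.$$
Then $\lambda_k/k^2\to\infty$ and $\lambda_{k+1}/\lambda_k\to1$. By (1), $u_{k+1}-u_k+1\ge\lambda_k\beta(u_k)^{-1/2}$, so
$$T_k:=\lceil(u_{k+1}-u_k)/\lambda_k\rceil\to\infty.$$
Let $r_k$ be the power of two in $[e^{-u_k},2e^{-u_k})$. Put $B=2^{10}$ and
$$\theta_k=2^{-k},\quad\alpha_k=2^{-k^2}e^{-\lambda_{k+2}},\quad\sigma_k=\theta_k\alpha_k,\quad\eta_k=\sigma_{k+1}/8,$$
$$\tau_k=r_{k+2},\quad J_k=10(T_k+k),\quad\Lambda_k=16B^{2J_k}r_{k+1}.$$
As $k\to\infty$,
$$\ln\frac1{\sigma_k}\sim\ln\frac1{\eta_k}\sim\lambda_k,\qquad\ln\frac{r_k}{r_{k+1}}\sim T_k\lambda_k,\qquad\ln\frac{\Lambda_k}{r_{k+1}}=O(T_k+k)=o(T_k\lambda_k).\tag{3}$$
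Given $0<\delta\le1/40$, we can therefore fix $k_0$ with $2^{3-k_0}\le\delta$ such that
$$\Lambda_k\le\theta_kr_k,\qquad\tau_k\le\eta_kr_{k+1},\qquad\beta(u_k)\le1\qquad(k\ge k_0).\tag{4}$$

*The sawtooth.* Let $S_k$ be the continuous $r_k$-periodic function with $S_k(0)=0$, slope $\theta_k-1$ on $[0,\theta_kr_k]$ and slope $\theta_k$ on $[\theta_kr_k,r_k]$. The periodic translates of these two intervals are called *ramps* and *terraces*, respectively. We have $|S_k|\le\theta_kr_k$, and $S_k$ is minimal at the left ends of the terraces.

*The needles.* Suppressing $k$, put
$$\ell_0=16r_{k+1},\qquad\ell_j=B^{2j}\ell_0,\qquad D_j=B^j\ell_0.$$
For $1\le j\le J_k$, the *cells of rank $j$* are the intervals $[i\ell_j,(i+1)\ell_j)$, $i\in\mathbb Z$. The longest ones have length $\Lambda_k$. In each cell choose a *centre* $p$ uniformly among the points of $\ell_0\mathbb Z$ in its closed middle half. All choices, for all $k$, are independent.

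The *needle* of the cell is the function $-(D_j-|x-p|)_+$. Its support stays at distance at least $\ell_0$ from the ends of the cell. Let $m_k$ be the pointwise minimum of the needles of all ranks. It is $1$-Lipschitz, and its breakpoints lie in $r_{k+1}\mathbb Z$.

*The function.* Let $A_k$ denote the moving average over $[x-\tau_k,x+\tau_k]$, and define
$$\phi_k=\alpha_kS_k+\eta_{k-1}m_{k-1},\qquad f(x)=-x+\sum_{k>k_0}A_k\phi_k(x).\tag{5}$$
Each $\phi_k$ is $2\alpha_k$-Lipschitz and $|\phi_k|\le2\sigma_kr_{k-1}$.

Let $E$ be the set of points of $[0,1]$ whose distance from the ramps of $S_k$ is at least $\theta_kr_k$ for every $k>k_0$. This closed set is not random. Its measure is at least $1-3\sum_{k>k_0}\theta_k\ge1-\delta$.

**Lemma 3.1.** *Every realization of $f$ satisfies $|f'+1|\le\delta$ and belongs to $\mathcal F_\omega$ with $C=1$.*

*Proof.* The derivative of $A_k\phi_k$ is bounded by $2\alpha_k$ and is $2\alpha_k/\tau_k$-Lipschitz. This gives $f\in C^1$ and the first assertion. Over a distance $r$ that derivative changes by at most $4\alpha_k\min\{1,r/\tau_k\}$. Now $\alpha_k\le2^{-k^2}\omega(\tau_k)$, and (1) and (4) give $\omega(\tau_k)\min\{1,r/\tau_k\}\le3\omega(r)$. Summing over $k$ finishes the proof. □

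For the rest of this section fix $x^*\in E$ and $k>k_0$, let $c=f(x^*)$, and omit the index $k$ where possible. Let $[q,q']$ be the terrace of $S_k$ containing $x^*$.

**Lemma 3.2.** *There are a function $H$ and an affine function $P$ such that:*

*(i) $H(x)\ge P(x)+\frac34\sigma(q-x)_+$ for $x\le x^*$, and $H=P$ on $[q+\tau,q'-\tau]$;*

*(ii) $f-H$ is $\sigma/8$-Lipschitz;*

*(iii) on $[q-3\tau,q'-\tau]$ we have $f=P+\eta w$, where $|w-m|\le\ell_0$.*

*These statements remain true if some needles of $m=m_k$ are deleted.*

*Proof.* For $k_0<i\le k$, the function $\phi_i$ equals an affine function $\bar\phi_i$ on the terrace $[q_i,q_i']$ containing $x^*$. Since $S_i$ is minimal at $q_i$ and $2\eta_{i-1}=\sigma_i/4$,
$$\phi_i(x)\ge\bar\phi_i(x)+\tfrac34\sigma_i(q_i-x)_+\quad\text{for }x\le q_i'.$$
The right side is convex, so $A_i\phi_i$ obeys the same bound for $x\le q_i'-\tau_i$. Moreover $A_i\phi_i=\bar\phi_i$ on $[q_i+\tau_i,q_i'-\tau_i]$. For $i<k$ this interval contains $[q-3\tau,q']$, because $2r_k+\tau_i\le\theta_ir_i$. Thus (i) holds for
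$$H=-x+\sum_{k_0<i\le k}A_i\phi_i,\qquad P=-x+\sum_{k_0<i\le k}\bar\phi_i.$$
Statement (ii) follows from $\sum_{i>k}2\alpha_i\le4\alpha_{k+1}\le\sigma/8$. Finally,
$$f-P-\eta m=(H-P)+\eta(A_{k+1}m-m)+\alpha_{k+1}A_{k+1}S_{k+1}+\sum_{i\ge k+2}A_i\phi_i.$$
On the interval in (iii), $|H-P|\le16\alpha_k\tau\le\eta r_{k+1}$. The other three terms are bounded by $\eta r_{k+1}$, $8\eta r_{k+1}$ and $4\sigma_{k+2}r_{k+1}\le\eta r_{k+1}$. The total is less than $\eta\ell_0$. □

The point $q$ is a multiple of $\Lambda$. Let $y$ be the largest multiple of $\Lambda$ not exceeding $x^*$, and define the *window*
$$W=W_k=[q-3\tau,y).$$
Windows with different indices are disjoint, because $q_{k+1}\ge y+\theta_{k+1}r_{k+1}\ge y+3\tau_{k+1}$.

A needle of $m_k$ is *hidden* if its cell lies in $[q,y)$. Every needle of $m_k$ whose support meets $[q-3\tau,y]$ is hidden. Hidden needles influence $f$ only on $(q+\tau,y)$, so $c$ does not depend on them.

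**Lemma 3.3.** *If $a\notin W$, then $\psi_a$ does not depend on the hidden needles. If $a<q-3\tau$ reaches $x$, then $x^*-x\ge\sigma\theta_kr_k/16$.*

*Proof.* The case $a\ge y$ is clear. Let $a<q-3\tau$, $\tilde q=q+\tau$ and $\gamma_0=f[a,\tilde q]$. Parts (i) and (ii) of Lemma 3.2 give
$$\gamma_0\le P'-\tfrac9{16}\sigma+\tfrac18\sigma\le f[\tilde q,t]-\tfrac14\sigma\quad\text{for }\tilde q<t\le x^*.$$
Hence $f[a,t]\ge\gamma_0$ for these $t$, and they can be omitted from every infimum $\gamma(a,b)$. This proves the first assertion.

If $a$ reaches $x>\tilde q$, then $x<x^*$ and
$$0<f(\tilde q)-c+\gamma_0(x-\tilde q)\le2(x^*-x)-\tfrac14\sigma(x^*-\tilde q).$$
So $x^*-x\ge\sigma(x^*-\tilde q)/8$, which is also true for $x\le\tilde q$. It remains to note that $x^*-\tilde q\ge\theta_kr_k/2$. □

For $a\in W$, let $X_j(a)$ be the number of $s\in\{1,\dots,j\}$ for which a hidden centre of rank $j$ lies within distance $9B^{-s}\ell_j$ of $a$. Put $X_j(a)=0$ for $j>J$. We call $a$ *$L$-clear* if
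$$X_j(a)<\max\{1,j-L\}\quad\text{for all }j\ge L.$$
Write $U(a)=[a-9\Lambda,a+9\Lambda]$.

**Lemma 3.4.** *Let $a\in W$ be $L$-clear, where $1\le L\le J$. Then:*

*(i) $\psi_a$ is unchanged if we delete all hidden needles except those of rank at most $L$ whose cells meet $U(a)$;*

*(ii) if $a$ reaches $x$, then $\eta B^{-L}(x^*-a)\le8(x^*-x)+4\Lambda$.*

*Proof.* Hidden centres of rank $L$ are farther than $9D_L$ from $a$. Those of rank $j>L$ are farther than $9B^{L-j}\ell_j=9B^LD_j$, so their supports are farther than $8B^LD_j$. In particular $m(a)\ge-D_{L-1}$.

Let $p$ be the centre of the rank $L$ cell following the one that contains $a$. Then $0<p-a\le2\ell_L$. If $p\le x^*$, Lemma 3.2(iii) gives
$$w[a,p]\le\frac{-D_L+D_{L-1}+2\ell_0}{2\ell_L}\le-\tfrac14B^{-L}.\tag{6}$$

(i) Let $a+8\ell_L<t\le y$, so that $p<t$. If $m(t)\ge-D_L$, then
$$w[a,t]>-\frac{2D_L}{8\ell_L}=-\tfrac14B^{-L}.$$
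Otherwise the value $m(t)$ is given by a hidden needle of some rank $j>L$, and
$$w[a,t]>-\frac{2D_j}{8B^LD_j}=-\tfrac14B^{-L}.$$
By (6), $f[a,t]>f[a,p]$ in both cases. Thus $\psi_a$ can be computed from the restriction of $f$ to $[a,a+8\ell_L]\cup[y,\infty)$. The same argument applies after the deletion, since the needle at $p$ is kept. The deletion does not change that restriction, because the deleted supports miss $[a-\ell_0,a+8\ell_L+\ell_0]$.

(ii) If $x<p$, then $x^*-a\le x^*-x+2\Lambda$. If $x\ge p$, then $p\le x<x^*$. By (6) and $w(a)-w(x^*)\le\Lambda$,
$$0<f(a)-f(x^*)+f[a,p](x-a)\le\Lambda-\tfrac14\eta B^{-L}(x^*-a)+2(x^*-x).\qquad□$$

Now run a left method on $f$ with input $c,x^*$. Let $a_1,a_2,\dots$ be those of its anchors that lie in $W$, in the order of the calls. Define
$$M_i=\max\{L_{i'}:i'<i,\ |a_{i'}-a_i|\le20\Lambda\},\qquad\max\emptyset=0,$$
and let $L_i$ be the least $L>M_i$ for which $a_i$ is $L$-clear. Put $g_i=L_i-M_i$.

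**Lemma 3.5.** *With probability at least $1-32^{-k}$,*
$$g_1+\dots+g_n\le10(n+k)\quad\text{for every }n\le T\text{ for which }a_n\text{ exists}.\tag{7}$$

*Proof.* For each integer $L\in(M_i,L_i)$ there is $j\ge L$ with $X_j(a_i)\ge\max\{1,j-L\}$. This $j$ is at most $L_i$, since $a_i$ is $L_i$-clear. A given $j$ serves at most $2X_j(a_i)$ values of $L$. Therefore
$$g_i-1\le2\sum_{M_i<j\le L_i}X_j(a_i).\tag{8}$$

Let $a$ be fixed and $1\le s\le j$. At most $19B^{-s}\ell_j/\ell_0$ points of $\ell_0\mathbb Z$ lie within $9B^{-s}\ell_j$ of $a$. Each is a centre of rank $j$ with probability at most $2\ell_0/\ell_j$. Hence $\Pr(X_j(a)\ge s)\le38B^{-s}$, and
$$\mathbb E\,16^{X_j(a)}\le1+38\sum_{s\ge1}64^{-s}<2.\tag{9}$$

Condition on the seed and on all needles in (5) other than the hidden ones. Fix positive integers $g_1,\dots,g_n$ with $g_1+\dots+g_{n-1}\le J$, and consider the following simulated run.

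- Calls outside $W$ receive their true answers. By Lemma 3.3, these reveal nothing hidden.
- At the $i$-th call in $W$, compute $M_i$ and *set* $L_i=M_i+g_i$. Uncover the hidden needles of rank at most $L_i$ whose cells meet $U(a_i)$. Answer as if all other hidden needles were deleted.

A cell meeting both $U(a_i)$ and $U(a_{i'})$ forces $|a_i-a_{i'}|\le20\Lambda$. So the cells of rank greater than $M_i$ that meet $U(a_i)$ have not been uncovered before the $i$-th call. These cells determine the variables $X_j(a_i)$ in (8). Given the past of the simulated run, those variables are therefore independent and satisfy (9). By Markov's inequality, (8) has conditional probability at most
$$16^{-(g_i-1)/2}\,2^{g_i}=4\cdot2^{-g_i}.$$

If the true run has the increments $g_1,\dots,g_n$, then by Lemma 3.4(i) it agrees with the simulated run up to the choice of $a_n$, and all $n$ inequalities (8) hold. This event thus has probability at most $\prod_{i\le n}4\cdot2^{-g_i}$.

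At the first $n$ violating (7), the preceding sum is at most $J$. Since $4\sum_{g\ge1}2^{-g/2}<10$, the probability of a violation is at most
$$\sum_{n\ge1}2^{-5(n+k)}\Big(4\sum_{g\ge1}2^{-g/2}\Big)^n\le32^{-k}.\qquad□$$

## 4. The algorithm and its optimality

We recall the algorithm from [8, 9], without its stopping tolerance.

**Algorithm UOA.** Fix $\kappa>1$, $\Delta_0>0$ and $x_0=0$. While $f(x_i)>c$:

*Step 1:* Obtain a left LLBF on $I_i=[x_i,x_i+\Delta_i]$, with slope $\gamma_i$.

*Step 2:* Put $h_i=(f(x_i)-c)/|\gamma_i|$ if $\gamma_i<0$, and $h_i=\infty$ otherwise.

*Step 3:* If $h_i<\Delta_i$, set $x_{i+1}=x_i+h_i$ and $\Delta_{i+1}=h_i$. Otherwise set $x_{i+1}=x_i+\Delta_i$ and $\Delta_{i+1}=\kappa\Delta_i$.

The LLBF exceeds $c$ on $[x_i,x_{i+1})$. With sharp bounds, UOA is therefore a safe left method which makes one call per step. It uses neither $\omega$ nor the supplied root.

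Below, $\partial f$ denotes Clarke's generalized gradient [3].

**Theorem 4.1.** *Let $\omega$ be a slowly varying modulus. Suppose that $f'(x^*)$ exists and is nonzero, and that*
$$|V-f'(x^*)|=O(\omega(|x-x^*|))\quad\text{for }V\in\partial f(x),\ x\to x^*.$$
*Suppose also that $\gamma_i\ge\operatorname{ess\,inf}_{I_i}f'$, as is the case for sharp bounds. Then UOA satisfies*
$$n(\varepsilon)\le(1+o(1))N_\omega(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$

*Proof.* We may assume that $e_i=x^*-x_i>0$ for all $i$. If $\lim x_i<x^*$, then the $h_i$ are bounded away from zero. So are the $\Delta_i$ and the steps, which is impossible. Hence $e_i\to0$ and $\Delta_{i+1}\le\kappa(x_{i+1}-x_i)\to0$.

The slope $\gamma_i$ lies between the essential bounds of $f'$ on $I_i$. Consequently
$$h_i=e_i\big(1+O(\omega(\max\{e_i,\Delta_i\}))\big).$$
The case $h_i<\Delta_i$ occurs infinitely often, since $\Delta_i\to0$. When it occurs for a large $i$, we get $e_{i+1}\le e_i/4$ and $3e_{i+1}\le\Delta_{i+1}\le e_i$, so it occurs for $i+1$ as well. Thus eventually $e_{i+1}=O(\omega(e_{i-1})e_i)$. For $v_i=\ln(1/e_i)$ and some $C_1\ge0$, this reads
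$$v_{i+1}\ge v_i+\lambda(v_{i-1})-C_1.$$

Let $\bar v_i$ solve the corresponding equality, starting from two sufficiently late consecutive values of $v_i$. Then $\bar v_i$ increases to infinity and $\bar v_i\le v_i$. Eventually $\bar v_{i+1}-\bar v_{i-1}\le2\lambda(\bar v_{i-1})$, so (1) gives $\lambda(\bar v_{i+1})\sim\lambda(\bar v_{i-1})$. Hence $\Phi(\bar v_{i+1})-\Phi(\bar v_i)\to1$, and $\Phi(v_n)\ge(1-o(1))n$. □

The main result states that no safe left method does better.

**Theorem 4.2.** *Let $\omega$ be a slowly varying modulus and $0<\delta\le1/40$. There are a closed set $E\subset[0,1]$ of measure at least $1-\delta$ and a random function $f\in\mathcal F_\omega$, with $C=1$ and $|f'+1|\le\delta$, such that every safe left method has the following properties.*

*(i) For every $x^*\in E$ and $c=f(x^*)$, with probability one,*
$$\liminf_{\varepsilon\downarrow0}\frac{n(\varepsilon)}{N_\omega(\varepsilon)}\ge1.\tag{10}$$

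*(ii) For almost every realization of $f$, (10) holds for almost every level $c\in f(E)$ and almost every seed. These levels fill at least a fraction $1-2\delta$ of $f([0,1])$.*

*Proof.* Take $f$ and $E$ from Section 3.

(i) By the Borel–Cantelli lemma, almost surely (7) holds for all $k\ge k_1$, where $k_1$ is finite. Suppose that $x^*-x_n\le\varepsilon=e^{-u}$, with $u_K\le u<u_{K+1}$. Let $n_k$ be the number of the first $n$ anchors that lie in $W_k$. The windows are disjoint, so $n\ge\sum_kn_k$. We claim that
$$n_k\ge(1-o(1))\frac{\min\{u,u_{k+1}\}-u_k}{\lambda_k}-O(1)\qquad(k_1\le k\le K),\tag{11}$$
where the error terms refer to $k\to\infty$ and are uniform in $u$. This is clear if $n_k>T_k$, so assume $n_k\le T_k$.

Consider the points $t$ with
$$x^*-t>\varepsilon,\qquad80T\Lambda\le x^*-t\le\sigma\theta_kr_k/32.$$
They lie in $(0,x_n)$. Measure them in the coordinate $\ln(1/(x^*-t))$. By (3), the last two inequalities describe an interval from $u_k+O(\lambda_k)$ to $u_k+(1-o(1))(u_{k+1}-u_k)$. So our points have total length at least
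$$(1-o(1))(\min\{u,u_{k+1}\}-u_k)-O(\lambda_k).\tag{12}$$

Each such $t$ is served by an anchor $a$ as in Lemma 2.1. Lemma 3.3 and the first inequality in (2) exclude $a<q-3\tau$. The second inequality in (2) excludes $a\ge y$. Hence $a\in W_k$.

Join two of the $n_k$ anchors if their distance is at most $20\Lambda$, and call the connected components *clusters*. A cluster has diameter at most $20T\Lambda$. Let $G$ be the sum of its $g_i$. By induction on $i$, all its anchors satisfy $L_i\le G$, and $G\le J$ by (7).

Suppose the cluster serves some $t$, and let $d$ be the largest value of $x^*-a$ in it. Then $d>40T\Lambda$ by (2), so all its anchors satisfy $x^*-a\ge d/2$. Lemma 3.4(ii) and (2) show that every $t$ served by the cluster satisfies
$$\tfrac1{40}\eta B^{-G}d\le x^*-t\le2d.$$
The cluster therefore serves a length of at most $\ln(80/\eta)+G\ln B$. By (7) and (3), all clusters together serve at most
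$$n_k\ln(80/\eta_k)+10(n_k+k)\ln B\le(1+o(1))\lambda_k(n_k+1).$$
Comparison with (12) proves (11).

The fraction in (11) is at least $\Phi(\min\{u,u_{k+1}\})-\Phi(u_k)$. Summing gives
$$n\ge(1-o(1))\Phi(u)-O(K)\quad\text{as }u\to\infty.$$
Finally $K=o(\Phi(u))$, because $\Phi(u_{k+1})-\Phi(u_k)\sim T_k\to\infty$. This proves (10).

(ii) Apply Fubini's theorem to $x^*$, $f$ and the seed, and use $|f'+1|\le\delta$ to pass from roots to levels. □

**Corollary 4.1.** *Let $\varepsilon_n>0$ with $\varepsilon_n^{1/n}\to0$, and let $0<\delta\le1/40$. Consider a left method that never passes the nearest root of a $C^1$ function with $|f'|\le6$. There is a $C^1$ function with $|f'+1|\le\delta$ such that, for at least a fraction $1-2\delta$ of the levels in $f([0,1])$, almost surely*
$$x^*-x_n>\varepsilon_n\quad\text{for all large }n.$$

*Proof.* Enlarging $\varepsilon_n$, we may assume that eventually $\varepsilon_n=\exp(-nb_n)$, where $b_n\uparrow\infty$ and $b_n\le n$. Choose a positive, concave, unbounded function $\lambda$ on $[0,\infty)$ with $\lambda(n^2)\le b_n/2$ for large $n$. A piecewise linear function with sufficiently sparse nodes will do. It defines a slowly varying modulus, and
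$$N_\omega(\varepsilon_n)\ge nb_n/\lambda(nb_n)\ge2n.$$
Theorem 4.2 gives $n(\varepsilon_n)>n$ for large $n$. □

## 5. Examples and conclusions

**Example 5.1.** With $u=\ln(1/\varepsilon)$, the optimal numbers of calls are asymptotically as follows.

| $\omega(r)$ for small $r$ | number of calls |
|---|---|
| $\exp(-\sqrt{\ln(1/r)})$ | $2\sqrt u$ |
| $(\ln(1/r))^{-p}$, $p>0$ | $u/(p\ln u)$ |
| $1/\ln\ln(1/r)$ | $u/\ln\ln u$ |

**Example 5.2.** Theorem 4.1 does not extend to every semismooth root. Take $f(x)=\min\{1-x,\frac32(1-x)\}$, $c=0$ and $\Delta_0=3$. With sharp bounds, induction gives $\Delta_i=3e_i$, $\gamma_i=-4/3$ and $e_i=4^{-i}$. So the superlinear convergence asserted in [8] also needs an additional assumption at a kink.

The restriction to left bounds in Theorem 4.2 is essential.

**Proposition 5.1.** *There is a method using values and sharp right LLBFs that never passes the nearest root and needs only $o(N_\omega(\varepsilon))$ evaluations for every realization of (5) and every $x^*\in E$.*

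*Proof.* Run the secant method for $f-c$ from $z_0=0$ and $z_1=f(0)-c$, as long as it is defined. After each step consider $z=z_i-2|f(z_i)-c|$. Make $z$ the current output if $z>0$, $f(z)\ge c$, and the sharp right LLBF on $[0,z]$ has negative slope. The initial output is $0$. The test guarantees $f>c$ on $[0,z)$.

For the function (5), put $t_i=z_i-x^*$ and $s_i=f[x^*,z_i]$. Then $0\le x^*-z\le4|t_i|$, and every positive $z$ passes the test. We may assume that no $t_i$ vanishes. From $|f'+1|\le1/40$ and the identity
$$t_{i+1}=\frac{t_it_{i-1}(s_i-s_{i-1})}{f(z_i)-f(z_{i-1})},$$
induction yields $|t_i|\le|t_{i-1}|/4$ and $|t_{i+1}|\le2|t_i||s_i-s_{i-1}|$.

Once $|t_{i-1}|\le\theta_kr_k/2$, Lemma 3.2 shows that $s_{i-1}$ and $s_i$ differ from $P'$ by at most $\min\{\sigma_k/8,\,2\Lambda_k/|t_i|\}$. Hence
$$|t_{i+1}|\le\min\{\sigma_k|t_i|,\,8\Lambda_k\}.$$
So two steps reduce the error to $8\Lambda_k$. By (3), another $O(1+T_k/\lambda_k)=o(T_k)$ steps reduce it to $\theta_{k+1}r_{k+1}/2$. These further steps are needed only if $\varepsilon<32\Lambda_k$. In that case $[u_k,u_{k+1}]$ contributes $(1-o(1))T_k$ to $N_\omega(\varepsilon)$. Summing over $k$ completes the proof. □

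Short chains of left bounds also exist, although a method may be unable to find them. The next proof uses a standard inequality for Newton's method (see Radzik [6], and [10] for the resulting rate).

**Proposition 5.2.** *If $-G\le f'\le-\mu<0$ almost everywhere on $[0,x^*]$, then there are $n$ anchors which together reach all points of an interval $[0,y_n)$ with*
$$x^*-y_n\le\frac{f(0)-c}{\mu}\left(\frac{\ln(G/\mu)}n\right)^n.$$

*Proof.* Let $F$ be the convex envelope of $f-c$ on $[0,x^*]$. Let $y_i$ be its Newton iterates from $y_0=0$, with $d_i=-F'(y_i+)\in[\mu,G]$. The tangent at $y_i$ lies below $f-c$ and touches it at some $a_i\le y_i$. So $a_i$ reaches all of $[y_i,y_{i+1})$.

Unless the iteration terminates, convexity gives
$$\frac{F(y_{i+1})}{F(y_i)}\le1-\frac{d_{i+1}}{d_i}\le\ln\frac{d_i}{d_{i+1}}.$$
These ratios sum to at most $\ln(G/\mu)$. The inequality of arithmetic and geometric means gives the bound. □

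Finally, the exceptional set of levels cannot be removed when $\lambda(u)=o(\ln u)$. This follows from $\Phi(u)\ge u/\lambda(u)$ and the next statement.

**Proposition 5.3.** *There is a safe left method such that, for every Lipschitz $C^1$ function with $f'<0$ on $[0,1]$,*
$$n(\varepsilon)=O\big(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\big)$$
*for all roots $x^*$ in some nonempty open subinterval of $[0,1]$.*

*Proof.* Output the largest $x\ge0$ such that all of $[0,x)$ has been reached. Call alternately at the current output and at the successive rationals of $[0,1]$. The outputs increase to $x^*$.

If $f$ is convex on $[0,1]$, a call at the output advances it at least to its Newton iterate. The Newton map is nondecreasing on $[0,x^*]$, so the estimate in Proposition 5.2 applies.

Otherwise $f$ rises above one of its chords. By Sard's theorem, we can raise that chord slightly to a line which crosses $f$ transversally at points $a_0<b_0$ of $(0,1)$ and lies strictly below $f$ between them. Then $f$ lies above its chord on $[a,x^*]$ for all $a$ near $a_0$ and all $x^*$ near $b_0$. One rational anchor $a$ thus reaches all of $[a,x^*)$, and the method outputs $x^*$ after finitely many calls. □

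For slowly varying moduli, then, no change of the trust region rule, no use of past bounds and no randomization improves the guarantee of UOA by a constant factor while keeping it a safe left method. For $\omega(r)=1/\ln\ln(1/r)$ and $u=\ln(1/\varepsilon)$, a chain of $O(u/\ln u)$ left bounds suffices to certify accuracy $\varepsilon$ on the hard function. Yet at most levels a safe left method needs $(1-o(1))\,u/\ln\ln u$ calls, even when it is told the root.
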